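\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}

\newcommand{\xorig}{x_{\text{orig}}}
\newcommand{\ycf}{y_{\text{cf}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\relu}{ReLU}

\title{On the Hardness of Approximating Counterfactual Explanations:\\ A Linear Function Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual explanation tells a user how to change an input so that a model returns a requested prediction. Artelt, Olsen and Tierney proved that, unless $\mathrm{P}=\mathrm{NP}$, optimal counterfactuals on binary inputs cannot be efficiently approximated within a factor $2^{p(n)}$, for any polynomial $p$, when the model is a ReLU network, an additive tree model or a $k$-nearest neighbor regressor of size $n$. Their proof simulates a 3-SAT formula in each type of model. We give a simpler proof in which nothing is simulated: all three types can compute a linear function, and making a linear function hit a target is the Subset Sum problem. The hardness therefore holds already for a single hidden neuron and for trees of depth one.
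\end{abstract}

\section{Introduction}
Counterfactual explanations are among the most common tools of explainable artificial intelligence (XAI). They are usually computed by minimizing the objective of \citet{wachter}, which adds the cost of a change to the distance between the resulting prediction and the requested one. Exact minimization is often intractable, so one would like to have approximation guarantees.

\citet{aot} ruled out even exponential guarantees for ReLU networks, additive tree models and $k$-nearest neighbor (kNN) models. For each of the three, they design gadgets that evaluate the clauses of a Boolean formula. How much of this expressive power does the result need? We show that it needs only the ability to add numbers.

Our contributions are the following.
\begin{enumerate}
\item We prove all three inapproximability theorems of \citet{aot} by one reduction from Subset Sum, whose numbers serve directly as the coefficients of the regressor.
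\item We obtain the theorems for smaller classes of models: networks with one hidden neuron, averages of decision stumps, and kNN models that store only unit vectors and the origin.
\end{enumerate}

Section~\ref{sec:foundations} fixes the setting, and Section~\ref{sec:overview} reviews earlier work. The theorems are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}. The entire proof is in Appendix~\ref{app:proofs}.

\section{Background \& Foundations}\label{sec:foundations}
\subsection{Counterfactual Explanations}
We work in the setting of \citet{aot}. A regressor $h$ of size $n$ maps $\{0,1\}^d$ to the reals. A counterfactual $\delta\in\{0,1\}^d$ turns an instance $\xorig$ into $\xorig\oplus\delta$. The operation $\oplus$ may be xor or substitution, since we only use $0\oplus\delta=\delta$. The cost $\theta$ is an arbitrary function with
\[
0\le\theta(\delta)\le q(n)\qquad\text{for all }\delta,
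\]
where $q$ is a fixed polynomial. The standard example is the number of flipped bits. Our theorems hold for each such cost.

\subsection{Computational Complexity}
Numbers are rational and written in binary. A solution of a minimization problem is \emph{$K$-approximate} if its value is at most $K$ times the minimum, and a \emph{$K$-approximation algorithm} always returns such a solution.

The proof relies on one outside fact, the NP-completeness of \emph{Subset Sum} (\citealp{karp}; \citealp[problem SP13]{gj}):
\begin{quote}
Given positive integers $a_1,\dots,a_d$ and $b$, is there an $x\in\{0,1\}^d$ with $a\cdot x=b$?
\end{quote}

\subsection{Specific models considered}
A \emph{ReLU network with one hidden layer} outputs an affine combination of hidden neurons $\relu(w\cdot x+c)$, where $\relu(t)=\max\{t,0\}$. An \emph{additive tree model} outputs the average of a list of binary decision trees, and a \emph{stump} is a tree of depth one. For both, $n$ is the total number of nodes.

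A \emph{kNN model} consists of an integer $k$ and a list of labeled vectors. It outputs the average label of the $k$ entries nearest to the input in the Euclidean norm $\norm{\cdot}$. Its size $n$ may be the number of stored vectors, the number of stored numbers, or the length in bits. The proof is the same for each choice.

\section{Overview of Computational Complexity Results}\label{sec:overview}
\subsection{Exact Computation}
For classifiers with binary inputs, finding a closest counterfactual takes polynomial time for perceptrons \citep{barcelo20} and generalized additive models \citep{gam}. It is NP-hard for ReLU networks \citep{barcelo20} and kNN classifiers \citep{barcelo25}.

Number problems have been used before to show the hardness of exact computation. Closest to our reduction are those of \citet{amir} and \citet{ensemble}. They reduce variants of Subset Sum to counterfactual problems for, respectively, a perceptron with a second perceptron as plausibility constraint and an ensemble of two perceptrons. In robustness verification, \citet{wang} and \citet{calzavara} encode Knapsack and Subset Sum with one stump per item, as we do. \citet{barcelo25} use a knapsack problem for nearest neighbor classifiers with continuous inputs and the $\ell_1$ distance.

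\subsection{Approximate Computation}
\citet{weng} prove logarithmic inapproximability of the smallest $\ell_1$ perturbation that changes the decision of a ReLU network. \citet{unifying} prove inapproximability of smallest probabilistic contrastive reasons for networks and tree ensembles. Both results concern classifiers and objectives other than the one studied here.

The only earlier proof we know of the theorems below is that of \citet{aot}. Table~\ref{tab:comparison} compares it with ours. We keep two of their ideas. One is to make any prediction error outweigh every possible cost, a classical way of creating a gap \citep{sahni}. The other is to express a sum as an average over trees or neighbors by scaling the labels.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{6.3cm}p{4.7cm}}
\toprule
 & \citet{aot} & This paper\\
\midrule
Reduction from & 3-SAT with three distinct literals per clause & Subset Sum\\
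Regressor & penalizes violated constraints & $a\cdot x$\\
ReLU network & an input per literal, a gadget per clause, a consistency gadget per variable & one hidden neuron\\
Additive trees & a tree evaluating each clause & a stump per coordinate\\
kNN & eight vectors per clause & unit vectors and the origin\\
\bottomrule
\end{tabular}
\caption{The constructions in the two proofs.}
\label{tab:comparison}
\end{table}

\section{Inapproximability Results for Counterfactual Explanations}\label{sec:results}
We first recall the problem, with the squared loss for which \citet{aot} state their theorems.

\begin{definition}[WACHTER-CFE problem]\label{def:cfe}
An instance $(h,\xorig,\ycf,\lambda)$ consists of a regressor, an input $\xorig\in\{0,1\}^d$, a target $\ycf$ and a weight $\lambda>0$. The task is to find a $\delta\in\{0,1\}^d$ minimizing
\[
f(\delta)=\bigl(h(\xorig\oplus\delta)-\ycf\bigr)^2+\lambda\,\theta(\delta).
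\]
\end{definition}

The first sentence of each statement below is the theorem with the same number in \citet{aot}. The second is a restriction that our proof gives at no extra cost.

\begin{theorem}\label{thm:nn}
Unless $\mathrm{P}=\mathrm{NP}$, WACHTER-CFE for ReLU networks with one hidden layer and $n$ nodes has no polynomial-time $2^{p(n)}$-approximation algorithm, for any polynomial $p$. This holds even with a single hidden neuron.
\end{theorem}

\begin{theorem}\label{thm:atm}
Unless $\mathrm{P}=\mathrm{NP}$, WACHTER-CFE for additive tree models with $n$ nodes in total has no polynomial-time $2^{p(n)}$-approximation algorithm, for any polynomial $p$. This holds even if all trees are stumps.
\end{theorem}

\begin{theorem}\label{thm:knn}
Unless $\mathrm{P}=\mathrm{NP}$, WACHTER-CFE for kNN models of size $n$ has no polynomial-time $2^{p(n)}$-approximation algorithm, for any polynomial $p$. This holds even if every stored vector is a standard unit vector or the origin.
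\end{theorem}

The idea is that, for small $\lambda$, an approximation algorithm must hit the target exactly whenever an integer-valued regressor can reach it. Applied to $h(x)=a\cdot x$, such an algorithm solves Subset Sum.

\section{Discussion of Open Questions \& Implications}\label{sec:discussion}
Subset Sum is hard only when its numbers are large, but large numbers are already inherent in the theorems. Let $\theta$ count flipped bits and put $L=(h(\xorig)-\ycf)^2$. Changing nothing has value $L$, and any other choice has value at least $\lambda$. Changing nothing is therefore $\max\{1,L/\lambda\}$-approximate, so every proof of the theorems needs instances with $L/\lambda>2^{p(n)}$. For polynomial factors one can ask for hardness with small numbers, which the 3-SAT construction also provides. Remark~\ref{rem:small} obtains this from our argument.

The hard regressors are linear and monotone on $\{0,1\}^d$, and are usually regarded as interpretable. Hence the theorems do not by themselves separate opaque models from transparent ones. Requesting an exact value is enough to cause the hardness. If the request is only to exceed a threshold, a linear model is easy: for each number of flips, take those with the largest gains.

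Our reduction depends on the inputs being discrete. For continuous inputs and a convex cost, a linear regressor gives a convex problem. We also do not address the approximability of semi-factual explanations, a question raised by \citet{aot}.

\section{Conclusion}
The exponential inapproximability of counterfactual explanations for ReLU networks, additive tree models and kNN models follows from a property they share: each can compute a weighted sum of its inputs. Approximation guarantees for a class of models with this property must therefore restrict something else, such as the loss, the weight $\lambda$ or the size of the numbers.

\appendix
\section{Appendix}
\subsection{Proofs of Theorems~\ref{thm:nn}, \ref{thm:atm} and \ref{thm:knn}}\label{app:proofs}
By increasing $p$ and $q$, we may assume that their coefficients are nonnegative integers.

\begin{observation}\label{obs:exact}
Let $h$ be an integer-valued regressor of size $n$ that takes the value $b$. Let $K\ge1$ and $\lambda=1/\bigl(K(q(n)+1)\bigr)$. Then every $K$-approximate solution $\delta$ of $(h,0,b,\lambda)$ satisfies $h(\delta)=b$.
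\end{observation}

\begin{proof}
A point where $h$ equals $b$ has objective value at most $\lambda q(n)$. Hence
\[
(h(\delta)-b)^2\le f(\delta)\le K\lambda\,q(n)<1,
\]
and the integer $h(\delta)-b$ is zero.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:nn}, \ref{thm:atm} and \ref{thm:knn}]
Let $(a,b)$ be an instance of Subset Sum. In each class we can write down, in polynomial time, a model with $h(x)=a\cdot x$ for all $x\in\{0,1\}^d$.
\begin{itemize}
\item \emph{ReLU network.} Take $\relu(a\cdot x)$, which equals $a\cdot x$ because $a\cdot x\ge0$.
\item \emph{Additive tree model.} Average $d$ stumps, where stump $i$ tests $x_i$ and outputs $d\,a_ix_i$.
\item \emph{kNN model.} Store each unit vector $e_i$ with label $d\,a_i$, store $d$ copies of the origin with label $0$, and let $k=d$. Since $\norm{x-e_i}^2=\norm{x}^2+1-2x_i$, the vector $e_i$ is strictly nearer to $x$ than the origin if $x_i=1$, and strictly farther if $x_i=0$. So the $d$ nearest entries are the $e_i$ with $x_i=1$, completed by copies of the origin. Their average label is $a\cdot x$.
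\end{itemize}
Suppose that the class has a polynomial-time $2^{p(n)}$-approximation algorithm. Run it on $(h,0,b,\lambda)$, with $\lambda$ as in Observation~\ref{obs:exact} for $K=2^{p(n)}$. This $\lambda$ has polynomially many bits. If the Subset Sum instance has a solution, the output $\delta$ satisfies $a\cdot\delta=b$ by the observation. Otherwise no $\delta$ does. Testing this equation decides Subset Sum in polynomial time, so $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\subsection{Variants}
The following remarks are not needed for the theorems.

\begin{remark}[Fixed target and weight]
The instances of \citet{aot} have $\ycf=0$ and $\lambda=1$, and ours can be put in this form. Let $n$ count nodes or stored vectors, and let $M=2^{p(n)}(q(n)+1)$. Replace $h$ by $M(h-b)$, which changes only the output layer, the leaves or the labels. On a solvable instance, a $2^{p(n)}$-approximate solution has value less than $M$, whereas every $\delta$ with $a\cdot\delta\ne b$ has value at least $M^2$.
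\end{remark}

\begin{remark}[One neighbor]
If rational vectors may be stored, Theorem~\ref{thm:knn} holds with $k=1$, three distinct vectors and no ties, where $n$ counts stored numbers or bits. For $t\in\{b-1,b,b+1\}$, store $v_t=ta/\norm{a}^2$ with label $t$. With $s=a\cdot x$,
\[
\norm{x-v_t}^2=\norm{x}^2+\frac{(t-s)^2-s^2}{\norm{a}^2}.
\]
Thus $h(x)$ is the unique label closest to the integer $s$. It equals $b$ exactly when $a\cdot x=b$, and Observation~\ref{obs:exact} applies as before.
\end{remark}

\begin{remark}[Small numbers]\label{rem:small}
For a polynomial factor $K$, all three general model classes remain hard when numerators and denominators are polynomially bounded. We use the NP-hardness of finding a maximum cut in an unweighted graph \citep{gjs}. Take a graph on $\{1,\dots,d\}$ without isolated vertices, and let $(i,j)$ range over its $m$ ordered pairs of adjacent vertices. The cut defined by $x$ has size
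\[
h(x)=\sum_{(i,j)}\relu(x_i-x_j).
\]
This is a network with one hidden layer. It is also the average of $m$ trees of depth two with outputs $m\relu(x_i-x_j)$. For a kNN model, store each $v_{ij}=(e_i-e_j)/2$ with label $m$, store $m$ copies of the origin with label $0$, and let $k=m$. The difference $\norm{x-v_{ij}}^2-\norm{x}^2=\tfrac12-(x_i-x_j)$ is negative if $x_i>x_j$ and positive otherwise, so this model also computes $h$. Run a $K$-approximation algorithm on the instances of Observation~\ref{obs:exact} for $b=0,\dots,m$. The largest of the returned cuts is a maximum cut.
\end{remark}

\end{document}
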